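# How Much Does a Convex Partition Reveal? A Sharp Robust Slab Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In coarse mean estimation, a draw from $\mathcal N(\mu^\star,I)$ is reported only through the cell of a convex partition in which it lands. Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu showed that the mean is identifiable unless the cells are parallel slabs. Their efficient algorithm needs a stronger hypothesis, $\alpha$-information preservation, and their characterization gives no bound on $\alpha$.

We determine, up to logarithmic factors, how far the characterization can be made quantitative. In every dimension, a convex partition with $N$ cells that is $\delta$-far from slabs has $\alpha=\widetilde\Omega(\delta^2/N^2)$. A partition of $\mathbb R^3$ shaped like a camera iris attains this bound. In particular, the rate $\delta/N$, which holds for Voronoi partitions, fails in general. For small $\varepsilon$, we also show that the worst-case number of samples needed for Euclidean error $\varepsilon$ is $\widetilde\Theta(N^2/(\delta^2\varepsilon^2))$, with no further dependence on the dimension.

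## 1 Introduction

A quantizer replaces a measurement by the region that contains it. One would like to tell, from the shapes of the regions, how much this costs in later inference. We study this question for the mean of a Gaussian.

**Problem Setup.** A partition $\mathcal P$ of $\mathbb R^d$ into convex cells is fixed. The learner sees the cells containing independent draws from $\mathcal N(\mu^\star,I)$ and must estimate $\mu^\star$. This model is due to Fotakis, Kalavasis, Kontonis and Tzamos [FKKT21]. They call $\mathcal P$ *$\alpha$-information preserving* if coarsening retains an $\alpha$ fraction of the total variation distance between $\mathcal N(\mu^\star,I)$ and each of its translates.

**The Gap Between Identification and Estimation.** Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [KMZZZ26] prove two main results. First, the mean fails to be identifiable exactly when almost all cells are *slabs* in a common direction, that is, invariant under translation along it. Second, a polynomial-time algorithm estimates the mean with a number of samples proportional to $\alpha^{-4}$.

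As they point out, the first result does not supply the hypothesis of the second. A partition may differ from slabs so slightly that no reasonable sample detects the difference. This leaves two questions.

- **Q1.** If a convex partition is far from slabs, how large must $\alpha$ be?
- **Q2.** How many samples does this geometric hypothesis alone require?

**Our Contributions.** We answer both questions in terms of the number of cells $N$ and the distance $\delta$ from slabs. Up to a factor of two, $\delta$ is the Gaussian mass that must be relabeled to turn the cells into parallel slabs.

- **Robust Characterization (Theorem 3.1).** We always have $\alpha=\widetilde\Omega(\delta^2/N^2)$, and the inverse Fisher information has trace $\widetilde O(N^2/\delta^2)$.
- **A Matching Example (Theorem 3.2).** For all $N\ge6$ and all small $\delta$, one partition of $\mathbb R^3$ attains both bounds.
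- **Sample Complexity (Theorem 3.3).** For small $\varepsilon$, the worst case is $\widetilde\Theta(N^2/(\delta^2\varepsilon^2))$ samples.

**Techniques.** The proof in [KMZZZ26] treats each cell separately. No estimate of that kind can give the sharp rate, because a thin cell can tilt at almost no cost to itself. We show that every cell has at most one direction in which this happens. Tilting in that direction displaces the surrounding cells, and we charge the cost to them.

### 1.1 Related Works

**Coarse Data.** The closest result is the qualitative characterization [KMZZZ26, Theorem 3.1]. The algorithms of [FKKT21, KMZZZ26] assume a bound on $\alpha$. Kalavasis, Mehrotra and Zhou [KMZ25] verify a local version of this assumption for a particular non-convex partition arising in self-selection.

**Stability for One Convex Set.** Suppose conditioning a Gaussian on a convex set barely reduces the variance in some direction. Then the conditional law nearly splits off a Gaussian factor, in Wasserstein distance [DF17, CF18]. We use the approximate integration by parts of Courtade and Fathi [CF18, Lemma 2.3]. De, Nadimpalli and Servedio [DNS22, Conjecture 2] proposed a dimension-free version for one symmetric set, with closeness measured by symmetric difference. We neither use nor prove that statement.

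**Power Diagrams.** In semi-discrete optimal transport, Bansil and Kitagawa [BK20] bound the change in the cells by $O(N)$ times the change in their masses. The analogous bound here is $\alpha=\widetilde\Omega(\delta/N)$ for power diagrams, which include Voronoi partitions (Remark B.1). It holds because their cells can be ordered along any direction [Ede90]. Our example uses a cyclic overlap, a familiar obstruction to such an ordering.

## 2 Preliminaries

**Notation.** Write $\gamma_\mu=\mathcal N(\mu,I)$ and $\gamma=\gamma_0$, in whichever Euclidean space is under discussion. The one-dimensional standard density is $\varphi$. The Euclidean norm is $|\cdot|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide logarithmic factors.

### 2.1 Information and Distance from Slabs

Let $\mathcal P$ be a finite convex partition. Write $\mathcal P(x)$ for the cell containing $x$, and $\gamma_\mu^{\mathcal P}$ for its law when $x\sim\gamma_\mu$. Sums over cells omit those of measure zero.

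**Definition 1 (Information).** The information preservation constant and the Fisher information at $\mu$ are
$$
\alpha(\mu)=\inf_{\mu'\ne\mu}\frac{d_{\rm TV}(\gamma_\mu^{\mathcal P},\gamma_{\mu'}^{\mathcal P})}{d_{\rm TV}(\gamma_\mu,\gamma_{\mu'})},
\qquad
F(\mu)=\sum_{P}\frac{\nabla_\mu\gamma_\mu(P)\,\nabla_\mu\gamma_\mu(P)^\top}{\gamma_\mu(P)}.
$$

**Definition 2 (Distance from Slabs).** Given a unit vector $v$ and $x\sim\gamma_\mu$, form $x^v$ by replacing the coordinate $v\cdot x$ with an independent copy. Put
$$
\Delta_v(\mu)=\Pr[\mathcal P(x)\neq\mathcal P(x^v)],\qquad \Delta(\mu)=\inf_{|v|=1}\Delta_v(\mu).
$$
We call $\mathcal P$ *$\delta$-far from slabs at $\mu$* if $\Delta(\mu)\ge\delta$.

This agrees with the relabeling distance up to a factor of two. If relabeling a set of mass $\rho$ makes every cell a slab along $v$, then $\Delta_v\le2\rho$. Conversely, slice $\mathcal P$ at a random value of $v\cdot x$ and extend the slice along $v$. The result is a partition into convex slabs whose expected disagreement with $\mathcal P$ is $\Delta_v$.

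## 3 Our Results

Throughout, $0<\delta\le1$ and $L=\log(8N/\delta)$.

### 3.1 A Robust Characterization of Identifiability

**Theorem 3.1 (Robust slab theorem).** *Let $\mathcal P$ be a partition of $\mathbb R^d$ into at most $N$ convex sets that is $\delta$-far from slabs at $\mu^\star$. Then $F(\mu^\star)$ is invertible, and*
$$
\text{(i)}\quad \operatorname{tr}F(\mu^\star)^{-1}\le \frac{CN^2L^4}{\delta^2},
\qquad\qquad
\text{(ii)}\quad \alpha(\mu^\star)\ge \frac{c\,\delta^2}{N^2L^5}.
$$
*Conversely, every finite convex partition satisfies $\alpha(\mu^\star)\le C\Delta\sqrt{\log(e/\Delta)}$, where $\Delta=\Delta(\mu^\star)$.*

The proof is in Appendices A and B. We note two consequences.

1. For partitions with polynomially many cells, $\alpha$ is at least inverse polynomial if and only if the distance from slabs is.
2. When $|\mu^\star|\le D$, the algorithm of [KMZZZ26, Theorem 3.2] uses $\widetilde O(d(D^2+\varepsilon^{-2})/\alpha^4)$ samples. By (ii), it runs in time polynomial in $d,N,D,1/\delta,1/\varepsilon$ and the bit complexity of the cells, under a purely geometric hypothesis.

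### 3.2 The Iris Partition

Fix $k\ge4$ and $0<\theta\le1/k$. Write $x=(t,z)\in\mathbb R\times\mathbb R^2$. For $j\in\mathbb Z/k\mathbb Z$, let
$$
u_j=\big(\cos(2\pi j/k),\ \sin(2\pi j/k)\big),\qquad f_j(t,z)=u_j\cdot z-\theta t.
$$
The *iris* consists of $k$ blades and two apertures:
$$
B_j=\{f_j\ge0>f_{j+1}\},\qquad O_+=\{f_j<0\text{ for all }j\},\qquad O_-=\{f_j\ge0\text{ for all }j\}.
$$
In the plane at height $t$, the blades surround a regular polygon of inradius $\theta|t|$. They slide along one another as $t$ changes.

**Theorem 3.2 (Sharpness).** *There is $c_0>0$ such that, for all $N\ge6$ and $\delta\le c_0$, some iris with $N$ cells is $\delta$-far from slabs at every $\mu$ with $|\mu|\le1$ and satisfies*
$$
\alpha(0)\le C\delta^2/N^2,\qquad \lambda_{\min}(F(0))\le C\delta^2/N^2.
$$

The proof is in Appendix C. It shows that the powers of $N$ and $\delta$ in (i) and (ii) are all optimal. Six cells already force the square on $\delta$. Letting $N\to\infty$ with $\delta=c_0$ shows that distance from slabs alone gives no lower bound on $\alpha$, even in $\mathbb R^3$.

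### 3.3 Application to Sample Complexity

Let $V=CN^2L^4/\delta^2$ be the bound in Theorem 3.1(i).

**Theorem 3.3 (Sample complexity).**

1. *Under the hypotheses of Theorem 3.1, let $\varepsilon<1/(6V)$. With $O(V/\varepsilon^2)$ samples, the maximum likelihood estimator is within $\varepsilon$ of $\mu^\star$ with probability at least $0.99$. It uses only the observed cells.*
2. *Let $N\ge6$, $\delta\le c_0$ and $\varepsilon\le1/3$. Any estimator with this accuracy and confidence on all such instances needs $\Omega(N^2/(\delta^2\varepsilon^2))$ samples, even if $d=3$ and the partition is known.*

The proof is in Appendix D.

## 4 Overview of Main Proofs

Translate so that $\mu^\star=0$, and write $F=F(0)$. For a cell $P$, let $p_P=\gamma(P)$. Let $m_P$ and $A_P$ be the mean and covariance of $\gamma$ conditioned on $P$, and put $H_P=I-A_P$. At $\mu=0$, the function $\log\gamma_\mu(P)$ has gradient $m_P$ and Hessian $-H_P$, and convexity of $P$ gives $H_P\succeq0$ [FKKT21]. By the law of total covariance,
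$$
F=\sum_P p_P\,m_Pm_P^\top=\sum_Pp_PH_P. \tag{1}
$$
We write $\|v\|_F=\sqrt{v^\top Fv}$.

### 4.1 The Robust Characterization (Theorem 3.1)

Define the *flux* of $v$ through $P$ by
$$
\Psi_P(v)=\int_{\partial P}|v\cdot\nu|\,d\sigma.
$$
Here $\nu$ is the outer unit normal and $\sigma$ is surface measure weighted by the Gaussian density. This is the geometric influence of [KMS12]. Being $\delta$-far from slabs forces total flux $\Omega(\delta)$ in every direction. We therefore aim to bound the flux of an average cell by $\widetilde O(\|v\|_F)$.

**Challenge (Thin Cells).** Consider a strip of width $p$ through the origin, at angle $p$ to $v$. It contributes about $p$ to $\Delta_v$, but only about $p^3$ to $\sum_Pp_Pv^\top H_Pv$. Taking $p=\delta/N$ shows that summing single-cell estimates cannot yield more than $\delta^3/N^2$.

**Step I (Wide Directions).** In directions where the conditional variance is at least $1/2$, the cell's own term in (1) controls its flux. We prove this by constructing an almost constant vector field tangent to the boundary.

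**Step II (Only One Exceptional Direction).** By the Prékopa–Leindler inequality, every two-dimensional subspace contains a unit vector of flux $\widetilde O(\sqrt{p_P})$. So the cell's own term controls the flux on a whole hyperplane.

**Step III (Charging the Other Cells).** If the remaining direction has large flux, the cell resembles a sheet. We build a test function that jumps across this sheet and is Lipschitz inside every cell. Integrating by parts in all cells at once bounds the flux by $\|v\|_F$.

The exceptional part of each flux is a single linear functional of $v$. This lets us average over a random $v$ and bound the whole trace of $F^{-1}$ without losing a factor of $d$.

### 4.2 The Iris (Theorem 3.2)

A unit move along the axis shifts each of the $k$ interfaces by $\theta$, so mass of order $k\theta$ changes cells. By rotational symmetry, however, the blades remain equally likely. Only the apertures reveal the move, and their mass is of order $\theta^2$. We also check that no tilted direction brings the partition closer to slabs by more than a constant factor.

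## 5 Conclusion

The slab characterization has a robust form for finite convex partitions, and the iris shows that its rate is $\delta^2/N^2$ up to logarithms. We have not determined whether the logarithms are necessary. Our sharp sample bound is proved only for $\varepsilon<1/(6V)$. For larger $\varepsilon$ we obtain polynomial bounds, and the exact rate remains open.

## Appendix A. Proof of Theorem 3.1(i) (Fisher Information)

**Outline.** Section A.1 lists the tools and reduces the problem to bounding flux. Sections A.2–A.4 carry out Steps I–III, and Section A.5 combines them. We take $\mu^\star=0$ and drop the subscript $P$ when the cell is clear.

### A.1 Tools and Reduction to Flux

We use the following known results.

- **(T1) Poincaré inequality [BL76].** Under $\gamma_\mu$ conditioned on a convex set of positive measure, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for locally Lipschitz $f$.
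- **(T2) Isotropic measures.** A log-concave law on $\mathbb R^d$ with mean $0$ and covariance $I$ satisfies $\operatorname{Var}f\le C\log(2d)\,\mathbb E|\nabla f|^2$ [Kla23, Theorem 1.2]. Its one-dimensional marginals have density at most $1$ and put mass at least $1/e$ on each side of $0$ [LV07].
- **(T3) Reilly's inequality [KM17].** Let $e^{-\psi}$ be a smooth probability density on a smooth convex body. If $u$ is smooth and has zero normal derivative on the boundary, then
$$
\mathbb E(\operatorname{div}\nabla u-\nabla\psi\cdot\nabla u)^2\ge\mathbb E\|\nabla^2u\|_{\rm HS}^2+\mathbb E[\nabla u^\top\nabla^2\psi\,\nabla u].
$$
- **(T4) Prékopa–Leindler inequality.** If measurable $f,g,h\ge0$ satisfy $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $\mathbb E_\gamma h\ge\sqrt{\mathbb E_\gamma f\,\mathbb E_\gamma g}$.
- **(T5) Nazarov's inequality [CCK17].** Let $Z$ be an intersection of at most $M$ halfspaces. The points of $Z$ within distance $h$ of its complement have Gaussian measure at most $h(\sqrt{2\log M}+2)$.

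Note that $L>2$. We will often move the mean by a small amount.

**Fact A.1.** *Let $0\le f\le1$ and $|\mu-\mu'|^2\le2/L$. If $\mathbb E_{\gamma_\mu}f\ge e^{-KL}$, then $\mathbb E_{\gamma_{\mu'}}f$ is within a factor $e^{2K+2}$ of $\mathbb E_{\gamma_\mu}f$.*

*Proof.* Hölder's inequality with exponent $L$ on the likelihood ratio gives
$$
\mathbb E_{\gamma_{\mu'}}f\le e^{(L-1)|\mu-\mu'|^2/2}(\mathbb E_{\gamma_\mu}f)^{1-1/L}\le e\,(\mathbb E_{\gamma_\mu}f)^{1-1/L}.
$$
This gives the upper bound. Exchanging $\mu$ and $\mu'$ gives $\mathbb E_{\gamma_{\mu'}}f\ge(\mathbb E_{\gamma_\mu}f/e)^{1+1/(L-1)}$, and hence the lower bound. ∎

Discard the null cells and replace the others by their closures. Each cell $P$ is then an intersection of at most $N-1$ halfspaces. Indeed, separate $P$ from each other cell by a hyperplane. The resulting polyhedron contains $P$ and exceeds it by a null set, so it equals $P$.

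Call $P$ *heavy* if $p\ge\delta/(2N)=4e^{-L}$. The conditional law on $P$ has relative entropy $\log(1/p)$ with respect to $\gamma$. Among laws with given mean and covariance, the Gaussian minimizes this relative entropy. Therefore
$$
\log(1/p)\ge\tfrac12\big(|m|^2-\operatorname{tr}H-\log\det(I-H)\big)\ge\tfrac12|m|^2+\tfrac14\|H\|_{\rm HS}^2. \tag{2}
$$
In particular, heavy cells have $|m|^2\le2L$ and $\|H\|_{\rm HS}^2\le4L$.

For a unit vector $v$ and $z\perp v$, let $P_z=\{t:z+tv\in P\}$. Projecting $\partial P$ along $v$ gives
$$
\Psi_P(v)=\int_{v^\perp}\ \sum_{t\text{ a finite endpoint of }P_z}\varphi(t)\ d\gamma(z). \tag{3}
$$
In particular, the seminorm $\Psi_P$ satisfies $\Psi_P(v)\le|v|$.

**Lemma A.2.** *For every $v\in\mathbb R^d$, we have $\delta|v|\le4\sum_{P\text{ heavy}}\Psi_P(v)$.*

*Proof.* Let $|v|=1$. If $x\in P$ and $x^v\notin P$, then the resampled coordinate has crossed an endpoint $t$ of $P_z$ outward. For a given endpoint, this has probability at most $\Pr[\mathcal N(0,1)\ge|t|]\le2\varphi(t)$. By (3), $\Pr[x\in P,\ x^v\notin P]\le2\Psi_P(v)$. The cells that are not heavy have total mass at most $\delta/2$, and the claim follows. ∎

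### A.2 Wide Directions

The use of (T3) below adapts the Bochner argument of [Kla23, Proposition 2.3].

**Lemma A.3.** *For every heavy cell $P$ and every $\xi\in\mathbb R^d$,*
$$
\int_{\partial P}|A^{1/2}\nu|\,d\sigma\le Cp\sqrt{dL},
\qquad
\Psi_P(A^{1/2}\xi)\le Cp\sqrt{dL\log(2d)}\,\sqrt{\xi^\top H\xi}.
$$

*Proof.* Condition $x\sim\gamma$ on $P$ and put $y=A^{-1/2}(x-m)$. Then $y$ has mean $0$ and covariance $I$. Its density on $K=A^{-1/2}(P-m)$ is $e^{-\psi}$, where $\nabla\psi=A^{1/2}x$ and $\nabla^2\psi=A$.

Let $\mathbf n$ be the outer normal of $K$, and let $\sigma_K$ be surface measure weighted by $e^{-\psi}$. The change of variables gives
$$
\mathbf n\,d\sigma_K=p^{-1}A^{1/2}\nu\,d\sigma. \tag{4}
$$

By (T2), every supporting hyperplane of $K$ is at distance at least $1/e$ from $0$. Thus $y\cdot\mathbf n\ge1/e$ on $\partial K$. For Lipschitz $f\ge0$, the divergence theorem gives
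$$
\frac1e\int_{\partial K}f\,d\sigma_K\le\int_{\partial K}f\,(y\cdot\mathbf n)\,d\sigma_K=\mathbb E[y\cdot\nabla f+fX],
\qquad X=d-(x-m)\cdot x.
$$
By (2), $\mathbb EX=\operatorname{tr}H\in[0,2\sqrt{dL}]$. By (T1), $\operatorname{Var}X\le\mathbb E|2x-m|^2\le4d+2L$. Since $\mathbb E|y|^2=d$, Cauchy–Schwarz yields
$$
\int_{\partial K}f\,d\sigma_K\le C\sqrt{dL}\,\big(\mathbb Ef^2+\mathbb E|\nabla f|^2\big)^{1/2}. \tag{5}
$$
Taking $f=1$ and using (4) proves the first claim.

For the second claim we may assume that $P$ is smooth and bounded. To see this, exhaust its interior by smooth convex bodies. Their masses and moments converge, and their fluxes converge by (3). Their masses eventually exceed $e^{-L}$, which is all that (5) requires.

Since $\xi\cdot y$ has mean zero, the Neumann problem
$$
\operatorname{div}\nabla u-\nabla\psi\cdot\nabla u=-\xi\cdot y\ \text{ in }K,
\qquad \nabla u\cdot\mathbf n=0\ \text{ on }\partial K
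$$
has a smooth solution. Integration by parts against the coordinates gives $\mathbb E\nabla u=\mathbb E[y\,(\xi\cdot y)]=\xi$. By (T3) and Jensen's inequality,
$$
\mathbb E\|\nabla^2u\|_{\rm HS}^2\le|\xi|^2-\xi^\top A\xi=\xi^\top H\xi.
$$

Take $f=|\nabla u-\xi|$. Then $\mathbb E|\nabla f|^2\le\xi^\top H\xi$. Applying (T2) to each partial derivative of $u$ gives $\mathbb Ef^2\le C\log(2d)\,\xi^\top H\xi$. On the boundary, $|\xi\cdot\mathbf n|=|(\xi-\nabla u)\cdot\mathbf n|\le f$. Now apply (4) and (5). ∎

Suppose $Fv=0$. By (1), $H_Pv=0$ for every cell, so $A_P^{1/2}v=v$. Lemma A.3 then gives $\Psi_P(v)=0$ for heavy cells, and Lemma A.2 forces $v=0$. Hence $F$ is invertible. Since it is a sum of at most $N$ matrices of rank at most one,
$$
d\le N\qquad\text{and}\qquad\log(2d)\le L. \tag{6}
$$

### A.3 Only One Exceptional Direction

**Lemma A.4.** *Let $P$ be heavy. Every two-dimensional subspace $W$ contains a unit vector $w$ with $\Psi_P(w)\le C\sqrt{pL}$.*

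*Proof.* Let $r=L^{-1/2}$, and consider the compact convex planar sets
$$
K_x=\{y\in W:\ |y|\le r,\ x+y\in P\}.
$$
Convexity of $P$ gives $K_{(x+x')/2}\supseteq(K_x+K_{x'})/2$. For $x\sim\gamma$, Fubini's theorem and Fact A.1 give $\mathbb E\operatorname{area}(K_x)\le Cr^2p$. Hence
$$
S:=\mathbb E\sqrt{\operatorname{area}(K_x)}\le Cr\sqrt p.
$$

*Choosing the direction.* Let $D(x)$ be a measurably chosen vector joining two points of $K_x$ at maximal distance, with $D(x)=0$ if $K_x$ is empty. Choose a unit vector $w\in W$ that maximizes $M=\mathbb E|D\cdot w|$. Choose the sign of each $D(x)$ so that $D_1:=D\cdot w\ge0$. Let $w'\in W$ be a unit vector orthogonal to $w$, and put $D_2=D\cdot w'$.

Maximality gives $\mathbb E|D_2|\le M$ and $|\mathbb ED|\le M$. Since $\mathbb ED_1=M$, it follows that $\mathbb ED_2=0$. After replacing $w'$ by $-w'$ if needed, the functions
$$
f=D_1\mathbf 1_{\{D_2\le0\}},\qquad g=(D_2)_+
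$$
satisfy $\mathbb Ef\ge M/2$ and $\mathbb Eg=\mathbb E|D_2|/2$.

If $f(x)g(x')>0$, then $K_{(x+x')/2}$ contains a parallelogram with sides $D(x)/2$ and $D(x')/2$. Its area is
$$
\tfrac14\big(D_1(x)D_2(x')-D_2(x)D_1(x')\big)\ge\tfrac14f(x)g(x').
$$
Thus (T4) gives $2S\ge\sqrt{\mathbb Ef\,\mathbb Eg}\ge\mathbb E|D_2|/2$.

*Bounding the projection.* The set $K_x$ lies in a rectangle with one side $D(x)$. The other side has length $h\le|D(x)|$, the width of $K_x$ perpendicular to $D(x)$. Convexity gives $\operatorname{area}(K_x)\ge|D(x)|h/2\ge h^2/2$. So the length $\ell(x)$ of the projection of $K_x$ onto $w'$ satisfies
$$
\mathbb E\ell\le\mathbb E|D_2|+\sqrt2\,S\le6S.
$$

*Comparing with flux.* Let $P'=P+[-r/2,r/2]w$. If $|s|\le r/2$ and $x+sw'\in P'$, then $s$ belongs to the projection of $K_x$. For every $t$, pairing $s$ with $-s$ shows that
$$
\int_{-r/2}^{r/2}\varphi(t+s)\,ds\ge re^{-r^2/8}\varphi(t)\ge\tfrac r2\varphi(t).
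$$
Using this along $w'$ gives $\mathbb E\ell\ge\frac r2\gamma(P')$. Using it along $w$, at the endpoint of each chord with the larger density, gives $\gamma(P')\ge\frac r4\Psi_P(w)$. Therefore $\Psi_P(w)\le48S/r^2\le C\sqrt{pL}$. ∎

For a heavy cell, put $\beta=\beta_P=L(1+\sqrt{dp})$.

**Proposition A.5.** *For each heavy cell $P$ there is a vector $\eta$, either a unit vector or zero, such that for all $v$,*
$$
(v\cdot\eta)^2\le2v^\top Hv,
\qquad
\Psi_P\big(v-(v\cdot\eta)\eta\big)\le C\beta\sqrt{p\,v^\top Hv}. \tag{7}
$$
*Moreover, for an absolute constant $C_1\ge1$,*
$$
\sigma(\partial P)\le\Psi_P(\eta)+C_1L\beta\sqrt p. \tag{8}
$$

*Proof.* Let $T$ be the span of the eigenvectors of $H$ with eigenvalue above $1/2$. By (2), $\dim T\le16L$. The projection $v_T$ of $v$ onto $T$ satisfies $|v_T|^2\le2v^\top Hv$.

If $T=\{0\}$, take $\eta=0$. Otherwise, John's theorem gives a positive semidefinite quadratic form $q$ on $T$ with $q\le\Psi_P^2\le(\dim T)\,q$. Let $\eta$ be a top unit eigenvector of $q$. If $\dim T\ge2$, apply Lemma A.4 to the span of the top two eigenvectors. It shows that the second eigenvalue of $q$ is at most $CpL$. In all cases,
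$$
\Psi_P(w)\le CL\sqrt p\,|w|\qquad\text{for }w\in T,\ w\perp\eta. \tag{9}
$$

On $T^\perp$ we have $A\succeq I/2$. Lemma A.3 with $\xi=A^{-1/2}(v-v_T)$, together with (6), gives
$$
\Psi_P(v-v_T)\le CL\sqrt d\,p\sqrt{v^\top Hv}.
$$
Adding (9) for $w=v_T-(v\cdot\eta)\eta$ proves (7).

Finally, let $(w_j)$ be an orthonormal basis of $T\cap\eta^\perp$. Every unit normal satisfies
$$
1\le|\nu\cdot\eta|+\sum_j|\nu\cdot w_j|+\sqrt2\,|A^{1/2}\nu|.
$$
Integrating over $\partial P$, and using (9) and the first part of Lemma A.3, gives (8). ∎

### A.4 Charging the Other Cells

We first sum the approximate integration by parts of [CF18] over the partition.

**Lemma A.6.** *Let $g$ be bounded and Lipschitz on the interior of each cell, with derivatives taken inside the cells. Then*
$$
\left|\int\big(v\cdot\nabla g-(v\cdot x)g\big)\,d\gamma\right|\le\|v\|_F\big(\|\nabla g\|_{L^2(\gamma)}+\|g\|_{L^2(\gamma)}\big).
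$$

*Proof.* Let $\mathbb E_Q$ denote expectation conditioned on a cell $Q$. By (T1), the bilinear form
$$
\mathcal E(f,g)=\mathbb E_Q[\nabla f\cdot\nabla g]-\operatorname{Cov}_Q(f,g)
$$
is positive semidefinite. For $f(x)=v\cdot x$ we have $\mathcal E(f,f)=v^\top H_Qv$. By Cauchy–Schwarz for $\mathcal E$,
$$
\begin{aligned}
\big|\mathbb E_Q[v\cdot\nabla g-(v\cdot x)g]\big|
&=\big|\mathcal E(f,g)-(v\cdot m_Q)\mathbb E_Qg\big|\\
&\le\sqrt{v^\top H_Qv}\,\sqrt{\mathbb E_Q|\nabla g|^2}+|v\cdot m_Q|\sqrt{\mathbb E_Qg^2}.
\end{aligned}
$$
Multiply by $p_Q$ and sum. Cauchy–Schwarz and the two expressions in (1) finish the proof. ∎

**Lemma A.7 (Sheets).** *Let $P$ be heavy, let $\eta$ be a unit vector, and put $a=\Psi_P(\eta)$. Suppose that $\sigma(\partial P)\le2a$ and $a\ge Lp$. Then for all $v$,*
$$
a\,|v\cdot\eta|\le CL\Big(L\|v\|_F+\Psi_P\big(v-(v\cdot\eta)\eta\big)\Big).
$$

*Proof.* Write $x=z+t\eta$ with $z\perp\eta$.

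*Step 1: selecting part of the boundary.* Facets with $|\nu\cdot\eta|<1/4$ contribute at most $a/2$ to $\Psi_P(\eta)$. After changing the sign of $\eta$ if needed, those with $\nu\cdot\eta\ge1/4$ contribute at least $a/4$.

Each of the latter facets lies in the graph of an affine function of $z$ with slope at most $4$. Let $\tau$ be the minimum of these functions, and let $Y$ be the projection of these facets onto $\eta^\perp$. The facets lie in the graph of the $4$-Lipschitz function $\tau$, and
$$
\int_Y\varphi(\tau(z))\,d\gamma(z)\ge a/4.
$$

Let $R=2\sqrt L$. The region $|\tau|>R$ contributes at most $\varphi(R)\le e^{-2L}\le a/8$. Divide $[-R,R]$ into $\lceil2R^2\rceil$ equal closed intervals. One of them, $J$, satisfies
$$
\int_{Y\cap\{\tau\in J\}}\varphi(\tau)\,d\gamma\ge c_1a/L \tag{10}
$$
for an absolute constant $c_1>0$. Put $\omega=\max_J\varphi$. Within distance $1/R$ of $J$, we have $c\omega\le\varphi\le C\omega$.

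Let $Z$ be the projection of $P\cap\{t\in J\}$ onto $\eta^\perp$. It contains $Y\cap\{\tau\in J\}$. Fourier–Motzkin elimination of $t$ describes $Z$ by at most $(N+1)^2$ linear inequalities.

For $z\in Z$, the chord $P_z$ either has an endpoint in $J$ or contains $J$. In the first case it contributes at least $c\omega$ to the integrand in (3). In the second case it has Gaussian mass at least $c\omega/R$. Consequently,
$$
\omega\,\gamma(Z)\le C(a+Rp)\le Ca. \tag{11}
$$

*Step 2: the cutoff.* Put $h=c_2a/L^{3/2}$, where $c_2$ is a small absolute constant. Since $a\le1$, we may assume $h\le1/R$. Define
$$
\chi(z)=\min\Big\{1,\frac{\operatorname{dist}(z,\eta^\perp\setminus Z)}h\Big\},
\qquad
G(x)=\chi(z)\Big(1-\frac{\operatorname{dist}(t,J)}h\Big)_+\Big(1-\frac{|t-\tau(z)|}h\Big)_+ .
$$
Here the distance to the empty set is $+\infty$. The function $G$ takes values in $[0,1]$ and is $(C/h)$-Lipschitz. By (11), $\gamma(G\ne0)\le Ch\omega\,\gamma(Z)\le Cah$. Hence
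$$
\int(G^2+|\nabla G|^2)\,d\gamma\le Ca/h\le CL^{3/2}. \tag{12}
$$

By (T5), $\gamma(Z\cap\{\chi<1\})\le Ch\sqrt L$. This is at most $c_1a/(2L)$ if $c_2$ is small enough. Let $\partial^+P$ be the union of all facets with $\nu\cdot\eta>0$. Then (10) gives
$$
\int_{\partial^+P}G\,(\eta\cdot\nu)\,d\sigma\ge c_1a/(2L). \tag{13}
$$

*Step 3: the jump.* Let $\tau^+$ be the minimum of the affine functions that define the facets of $\partial^+P$. Put $U=\{t>\tau^+(z)\}$ and $g=G\mathbf 1_U$.

If $G(x)\ne0$, then $z$ lies in the projection of $P$, so $z+\tau^+(z)\eta\in\partial^+P$. Thus $G$ vanishes on $\partial U\setminus\partial^+P$. The interiors of the other cells are convex and miss $P$, so $g$ is Lipschitz on each of them. Also $g=0$ on $P$. Lemma A.6 therefore applies to $g$.

The divergence theorem on $U$, Lemma A.6 and (12) give
$$
\left|\int_{\partial^+P}G\,(v\cdot\nu)\,d\sigma\right|
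=\left|\int_U\big(v\cdot\nabla G-(v\cdot x)G\big)\,d\gamma\right|
\le CL\|v\|_F.
$$
Write $v=(v\cdot\eta)\eta+v'$. The contribution of $v'$ to the boundary integral is at most $\Psi_P(v')$ in absolute value. By (13),
$$
\frac{c_1a}{2L}\,|v\cdot\eta|\le CL\|v\|_F+\Psi_P(v').\qquad∎
$$

### A.5 Putting It Together

For a heavy cell, take $\eta$ from Proposition A.5 and put $b_P=\Psi_P(\eta)\eta$. By (7),
$$
\Psi_P(v)\le|b_P\cdot v|+C\beta_P\sqrt{p_P\,v^\top H_Pv}. \tag{14}
$$
We claim that
$$
|b_P\cdot v|\le CL\beta_P\|v\|_F\qquad\text{for all }v. \tag{15}
$$
Recall from (1) that $p\,v^\top Hv\le\|v\|_F^2$. There are two cases.

- If $\Psi_P(\eta)\le C_1L\beta\sqrt p$, the first inequality in (7) gives (15).
- Otherwise $\Psi_P(\eta)\ge Lp$, and (8) gives $\sigma(\partial P)\le2\Psi_P(\eta)$. Since $\beta\ge L$, Lemma A.7 and the second inequality in (7) give (15).

Inequality (15) says that $|F^{-1/2}b_P|\le CL\beta_P$. Summing over heavy cells and using (6),
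$$
\sum_P\beta_P^2\le2L^2(N+d)\le4L^2N,\qquad\sum_P\beta_P\le2LN.
$$

Now let $\zeta\sim\gamma$ and $v=F^{-1/2}\zeta$, so that $\|v\|_F=|\zeta|$. Lemma A.2, inequality (14) and Cauchy–Schwarz give
$$
\delta\,|F^{-1/2}\zeta|\le4\sum_P|(F^{-1/2}b_P)\cdot\zeta|+CL\sqrt N\,|\zeta|.
$$
The right side has expectation at most $CL^2N+CL\sqrt{Nd}\le CL^2N$.

For the left side, work in an eigenbasis of $F$ and apply Jensen's inequality to the vector of absolute values of the coordinates. This gives $\mathbb E|F^{-1/2}\zeta|\ge\sqrt{(2/\pi)\operatorname{tr}F^{-1}}$. Therefore $\delta\sqrt{\operatorname{tr}F^{-1}}\le CL^2N$, which is (i). ∎

## Appendix B. Proof of Theorem 3.1(ii) and the Converse (Information Preservation)

**The Lower Bound.** Let $s_0=L^{-1/2}$. The pair $(x,x^v)$ is a function of a Gaussian in $\mathbb R^{d+1}$ with identity covariance and mean $(\mu,v\cdot\mu)$. By Fact A.1, $\mathcal P$ is $c\delta$-far from slabs at every $\mu$ with $|\mu|\le s_0$. Part (i) then gives
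$$
F(\mu)\succeq\lambda I\quad\text{for }|\mu|\le s_0,
\qquad\text{where }\lambda=\frac{c\delta^2}{N^2L^4}\ge e^{-CL}.
$$

Fix a unit vector $v$ and put $\ell_P(s)=\log\gamma_{sv}(P)$. By (T1), $0\le-\ell_P''\le1$. For $0\le s\le s_0$, identity (1) at the mean $sv$ gives
$$
\sum_P\gamma_{sv}(P)\,(-\ell_P''(s))\ge\lambda.
$$
Apply Fact A.1 to the function $x\mapsto-\ell''_{\mathcal P(x)}(s)$. It yields $\sum_Pp_P(-\ell_P''(s))\ge c\lambda$.

Let $q_P=\gamma_{sv}(P)$ and $\Lambda_P=\log(p_P/q_P)$. Since $\sum_Pp_P\ell_P'(0)=0$, integrating twice gives
$$
c\lambda s^2\le\sum_Pp_P\Lambda_P\le\sum_P(p_P-q_P)\Lambda_P. \tag{16}
$$
The last step uses the nonnegativity of relative entropy. By Taylor's theorem and (2),
$$
|\Lambda_P|\le s|m_P|+s^2/2\le s\big(1+\sqrt{2\log(1/p_P)}\big).
$$
Each term on the right of (16) is therefore at most $p_P\Lambda_P^2e^{|\Lambda_P|}\le Cs^2\sqrt{p_P}$.

For a small constant $c'$, the cells with $p_P\le(c'\lambda/N)^2$ thus contribute at most half of the left side of (16). All other cells have $|\Lambda_P|\le Cs\sqrt L$. It follows that
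$$
d_{\rm TV}(\gamma^{\mathcal P},\gamma_{sv}^{\mathcal P})\ge c\lambda s/\sqrt L\qquad\text{for }0\le s\le s_0.
$$

Now let $s>s_0$. If $\ell_P(s_0)<\ell_P(0)$, concavity gives $\ell_P(s)\le\ell_P(s_0)$. So the distance $\sum_P(p_P-\gamma_{sv}(P))_+$ is at least its value at $s_0$, which is at least $c\lambda/L$. Since $d_{\rm TV}(\gamma,\gamma_{sv})\le\min\{s,1\}$, we conclude that $\alpha(0)\ge c\lambda/L$. This is (ii).

**The Converse.** Fix a unit vector $v$ and put $t=v\cdot x$. Taking $\mu'=sv$ in Definition 1 and letting $s\to0$ gives $\alpha(0)\le C\sum_P|\mathbb E[t\mathbf 1_P(x)]|$. The point $x^v$ is independent of $t$, so $\mathbb E[t\mathbf 1_P(x^v)]=0$. Hence
$$
\sum_P\big|\mathbb E[t\mathbf 1_P(x)]\big|
\le2\,\mathbb E\big[|t|\,\mathbf 1_{\{\mathcal P(x)\ne\mathcal P(x^v)\}}\big]
\le C\Delta_v\sqrt{\log(e/\Delta_v)},
$$
where the last step is the Gaussian tail bound. Take the infimum over $v$. ∎

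**Remark B.1 (Power diagrams; compare [BK20]).** Suppose that cell $i$ is the region where the affine function $a_i\cdot x+b_i$ is largest. Number the cells in increasing order of $a_i\cdot v$. Along almost every line parallel to $v$, the index then increases at each change of cell.

The derivative in $s$ of the expected index under $\gamma_{sv}$ is thus at least the expected sum of $\varphi(t-s)$ over the crossing points $t$. As in Lemma A.2, this is at least $\Delta_v(sv)/4$, which is at least $c\delta$ for $s\le s_0$. The index lies in $[1,N]$, so
$$
N\,d_{\rm TV}(\gamma^{\mathcal P},\gamma^{\mathcal P}_{sv})\ge c\delta\min\{s,s_0\}.
$$
Hence $\alpha\ge c\delta/(N\sqrt L)$ for these partitions.

## Appendix C. Proof of Theorem 3.2 (Sharpness)

Let $k=N-2$. Each set in the iris is an intersection of halfspaces, so it is convex.

For any point, the indices with $f_j\ge0$ form a cyclic interval, because they label the vertices of a regular polygon that lie in a half-plane. If the interval is empty or full, the point lies in an aperture. Otherwise exactly one $j$ satisfies $f_j\ge0>f_{j+1}$. So the iris is a partition with $N$ cells.

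**Lemma C.1.** *If $|\mu|\le1$, then $\Delta(\mu)\ge c_0k\theta$, for an absolute constant $c_0>0$.*

*Proof.* Put $\omega=2\pi/k\le\pi/2$ and $w_j=(\sin j\omega,-\cos j\omega)$. Then $u_{j-1}=\cos\omega\,u_j+\sin\omega\,w_j$. Consider
$$
S_j=\{|t|\le1,\quad 1\le w_j\cdot z\le2,\quad-\theta\le f_j<0\}.
$$
On this set,
$$
f_{j-1}=\cos\omega\,f_j-(1-\cos\omega)\theta t+\sin\omega\,(w_j\cdot z)\ge\sin\omega-\theta\ge3/k.
$$
Thus $S_j\subseteq B_{j-1}$, and the sets $S_j$ are disjoint. Each has volume $2\theta$ and lies in the ball of radius $3$ about the origin. Hence $\gamma_\mu(S_j)\ge c\theta$.

Let $v=(v_0,b)$ be a unit vector. Since $\Delta_v=\Delta_{-v}$, we may assume $v_0\le0$. At least $\lfloor k/3\rfloor\ge k/6$ indices satisfy $u_j\cdot b\ge|b|/2$. For each of them,
$$
f_j(v)\ge|b|/2+\theta|v_0|\ge\theta.
$$

Suppose $x\in S_j$ for such an index. With probability at least an absolute constant, the resampled coordinate exceeds $4$. In that case $x^v=x+rv$ with $r\ge1$. So $f_j(x^v)\ge0$, and $x^v\notin B_{j-1}$. Summing over these indices proves the lemma. ∎

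**Lemma C.2.** *For $\mu_s=(s,0,0)$ with $0\le s\le1$,*
$$
d_{\rm TV}(\gamma^{\mathcal P}_{\mu_s},\gamma^{\mathcal P})\le C\theta^2s,
\qquad
\chi^2(\gamma^{\mathcal P}_{\mu_s}\,\|\,\gamma^{\mathcal P})\le C\theta^2s^2.
$$

*Proof.* Rotation by $2\pi/k$ about the $t$-axis preserves $\gamma_{\mu_s}$ and permutes the blades cyclically. All blades therefore have the same likelihood ratio. Merging them into one outcome changes neither divergence.

Let $O=O_+\cup O_-$. For every $z$, we have $\max_ju_j\cdot z\ge|z|/2$ and $\min_ju_j\cdot z\le-|z|/2$. Thus $O\subseteq\{|z|\le2\theta|t|\}$. It follows that $\Pr[x\in O\mid t]\le2\theta^2t^2$ and $\gamma(O)\le1/8$.

The likelihood ratio $\rho_s=e^{st-s^2/2}$ satisfies $|\rho_s-1|\le s(1+|t|)e^{|t|}$. Consequently,
$$
I_1:=\int_O|\rho_s-1|\,d\gamma\le C\theta^2s,
\qquad
I_2:=\int_O(\rho_s-1)^2\,d\gamma\le C\theta^2s^2.
$$
For the three merged outcomes, the total variation distance is at most $I_1$. By Jensen's inequality on each aperture, the $\chi^2$ divergence is at most $I_2+I_1^2/(1-\gamma(O))$. ∎

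Choose $\theta=\delta/(c_0k)$, which is at most $1/k$. Lemma C.1 shows that the iris is $\delta$-far from slabs whenever $|\mu|\le1$. Lemma C.2 with $s=1$ gives $\alpha(0)\le C\theta^2$. Dividing its $\chi^2$ bound by $s^2$ and letting $s\to0$ gives $F(0)_{11}\le C\theta^2$. Since $\theta\le C\delta/N$, this proves Theorem 3.2. ∎

## Appendix D. Proof of Theorem 3.3 (Sample Complexity)

**The Upper Bound.** Take $\mu^\star=0$. Given observations $P_1,\dots,P_n$, the estimator minimizes the convex function
$$
\widehat{\mathcal L}(\mu)=-\frac1n\sum_i\log\gamma_\mu(P_i).
$$
Its gradient and Hessian at $0$ are $-\widehat m$ and $\widehat H$, where $\widehat m$ and $\widehat H$ are the sample averages of $m_{P_i}$ and $H_{P_i}$.

The third derivatives of $\log\gamma_\mu(P)$ are third central moments of the conditional law. Let $\bar x$ denote the centered conditional variable. For unit vectors $v,w$, (T1) gives
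$$
\big|\operatorname{Cov}\big(w\cdot\bar x,(v\cdot\bar x)^2\big)\big|\le2.
$$
So $\nabla^2\widehat{\mathcal L}$ is $2$-Lipschitz in operator norm.

By Theorem 3.1 and $F\preceq I$, we have $d\le\operatorname{tr}F^{-1}\le V$ and $F\succeq I/V$. Put $\mu_1=F^{-1}\widehat m$. By (1) and $0\preceq H_P\preceq I$,
$$
\mathbb E|\mu_1|^2=\frac{\operatorname{tr}F^{-1}}n\le\frac Vn,
\qquad
\mathbb E\|\widehat H-F\|_{\rm HS}^2\le\frac dn\le\frac Vn.
$$
Let $n\ge500V/\varepsilon^2$. By Markov's inequality, with probability at least $0.99$ we have both $|\mu_1|\le\varepsilon/2$ and $\|\widehat H-F\|_{\rm HS}\le\varepsilon$.

On this event, the Hessian is within $3\varepsilon$ of $F$ throughout the ball $|\mu|\le\varepsilon$. Hence, in that ball,
$$
|\nabla\widehat{\mathcal L}(\mu)-F(\mu-\mu_1)|\le3\varepsilon^2.
$$
On the sphere $|\mu-\mu_1|=\varepsilon/2$ we therefore have
$$
\nabla\widehat{\mathcal L}(\mu)\cdot(\mu-\mu_1)\ge\frac{\varepsilon^2}{4V}-\frac{3\varepsilon^3}2>0,
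$$
because $\varepsilon<1/(6V)$. By convexity, a minimizer exists and every minimizer lies inside this sphere. It is then within $\varepsilon$ of $0$.

**The Lower Bound.** Use the iris of Theorem 3.2 with the two means $0$ and $(3\varepsilon,0,0)$. It is $\delta$-far from slabs at both. An estimator with error at most $\varepsilon$ distinguishes them with probability at least $0.99$.

Relative entropy is at most the $\chi^2$ divergence. By Lemma C.2, the relative entropy between the two $n$-sample laws is therefore at most $Cn\delta^2\varepsilon^2/N^2$. Pinsker's inequality forces $n\ge cN^2/(\delta^2\varepsilon^2)$. ∎
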